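# Tight lower bounds for the 2-norm k-hyperplane clustering problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of two tasks in solving $k$-HC$_2$, the problem of fitting $k$ hyperplanes to $m$ points in $\mathbb R^n$ in squared Euclidean distance. The first is to obtain a nonzero lower bound, or equivalently to decide whether $k$ hyperplanes cover the points. Under the Exponential Time Hypothesis (ETH), we prove that this takes time $k^{\Omega(nk)}$ in every fixed dimension $n\ge3$. This matches the 2005 algorithm of Langerman and Morin. To our knowledge, no bound superexponential in $k$ was known in any fixed dimension. The result applies to every approximation algorithm, and to every spatial branch-and-bound (SBB) method with polynomial work per node. The second task is to reach global optimality. We prove that, under ETH, this takes time $m^{\Omega(nk)}$, again matching the known upper bound.

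## 1 Introduction

An instance of *$k$-Hyperplane Clustering*, or $k$-HC$_2$, consists of points $a_1,\dots,a_m\in\mathbb R^n$ and an integer $k$. Its value is

$$\mathrm{OPT}=\min_{(w,\gamma)}\Big\{\sum_{i=1}^m\min_{j\in[k]}(a_i^\top w_j-\gamma_j)^2:\ \|w_j\|_2=1,\ j\in[k]\Big\}.$$

The problem is due to Bradley & Mangasarian (2000), and Amaldi & Coniglio (2013) solved small instances by SBB. Coniglio (2026) speeds up SBB by adding polyhedral-norm constraints. He compares formulations by the number of nodes needed for the first nonzero global lower bound, and his Proposition 4 states that $k(n-1)$ nodes suffice with $\infty$-norm constraints. Its proof concerns the exclusion of the degenerate solution $w_j=0$. The bound can remain zero after that, because the assignment variables are still relaxed. We ask what a nonzero bound costs with the best possible formulation.

Deciding whether $\mathrm{OPT}=0$ is the *Hyperplane Cover* problem, which is NP-complete already for $n=2$ (Megiddo & Tamir, 1982). Langerman & Morin (2005) solve it in $k^{O(nk)}$ polynomial-time steps. Wang et al. (2010) reduce this to $k^{(n-1)k}/1.3^k$, and Afshani et al. (2016) obtain $(Ck^2/\log^{1/5}k)^k$ for $n=3$. In fixed dimension, the best lower bound we know of is $2^{\Omega(k)}$, from the vertex cover reduction of Kratsch et al. (2016).

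For computing $\mathrm{OPT}$, Bentert et al. (2026) give an $m^{O(nk)}$ algorithm and an $m^{\Omega(k)}$ lower bound in the plane. They also prove that Hyperplane Cover is NP-hard for $k=2$.

**Contributions.** We close both gaps under ETH, up to the constant in the exponent. A nonzero lower bound costs $k^{\Theta(nk)}$ for every $n\ge3$ (Theorem 1). In particular, covering points of $\mathbb R^3$ by $k$ planes has no single-exponential algorithm. Coniglio's formulation attains this order with a suitable branching rule, and no other formulation improves on it. Global optimality costs $m^{\Theta(nk)}$ (Theorem 2). All proofs are in the appendix.

## 2 Preliminaries

We write $[h]=\{1,\dots,h\}$ and take $\log$ in base 2. Points are rational and may repeat, and $|I|$ is the bit length of an instance. The minimum size of a vertex cover of $G$ is $\mathrm{vc}(G)$. A vertex with a loop belongs to every cover. ETH states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$.

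**Fact 1** (Impagliazzo et al., 2001; Johnson & Szegedy, 1999). *Under ETH there is $\lambda>0$ such that no algorithm decides $\mathrm{vc}(G)\le\tau$ in time $O(2^{\lambda N})$ for graphs with $N$ vertices and maximum degree 3.*

**Fact 2** (Gavinsky et al., 2015). *Let $Y$ be a sum of $h$ indicators that are functions of independent random variables, each variable affecting at most $\ell$ indicators. Then $\Pr[|Y-\mathbb EY|\ge y]\le2\exp(-2y^2/(h\ell))$.*

Our constructions take place in the space of parameters $(w,\gamma)$. A set of nonzero vectors *hits* a family of linear subspaces if each subspace contains one of the vectors.

**Lemma 1.** *Let a family of nonzero proper rational subspaces of $\mathbb R^{n'+1}$ be given, with integers $k'\le k$ and $n\ge n'$. In time polynomial in $n$, $k$ and the size of the family, one can construct an instance of $k$-HC$_2$ in $\mathbb R^n$ that has $\mathrm{OPT}=0$ if and only if $k'$ vectors hit the family.*

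## 3 The cost of a nonzero lower bound

In the $\infty$-norm formulation of Coniglio (2026), the objective is $\sum_id_i^2$ and $(w,\gamma)$ lies in a box. Setting a binary variable $x_{ij}=1$ imposes $d_i\ge|a_i^\top w_j-\gamma_j|$. Setting a binary variable $u_{jh}=1$ imposes $w_{jh}\ge1/\sqrt n$. These variables satisfy $\sum_jx_{ij}=1$ and $\sum_hu_{jh}=1$. The search tree of Langerman and Morin gives the following bound.

**Proposition 1.** *If $\mathrm{OPT}>0$, this formulation has a branching tree with at most $n^kk^{nk+1}$ leaves whose global lower bound is nonzero.*

For $k\ge2$ this is $k^{O(nk)}$. Our main result is the converse.

**Theorem 1.** *Under ETH there are constants $c>0$ and $k_0$ such that no algorithm decides whether $\mathrm{OPT}=0$ in time $k^{cnk}|I|^{O(1)}$. This holds when $n$ is fixed to any value $n\ge3$, and also when $k$ is fixed to any value $k\ge k_0$.*

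**Corollary 1.** *Assume ETH and fix $n\ge3$. Every SBB method that spends time polynomial in $|I|$ per node needs more than $k^{cnk}$ nodes to obtain a nonzero global lower bound on infinitely many instances with $\mathrm{OPT}>0$. No algorithm running in time $k^{cnk}|I|^{O(1)}$ approximates $k$-HC$_2$ within any multiplicative factor.*

**Rationale.** Bounds of the form $k^{\Omega(k)}$ are usually proved by splitting $k\log k$ Boolean decisions into fixed groups of size $\log k$ (Lokshtanov et al., 2018). Each of $k$ objects then selects an arbitrary subset of its group. A hyperplane in fixed dimension cannot do this, because hyperplanes have bounded VC-dimension.

**Novelty.** We let the groups depend on the unknown solution. The vertices of a graph become lines in parameter space, and many $r$-tuples of these lines are concurrent, with $r=\Theta(\log k)$. After a random relabelling, almost all of a given vertex cover splits into concurrent tuples, each selected by one hyperplane. The remainder is cheap to guess. Additional subspaces, called anchors, prevent any hyperplane from doing the work of more vertices than intended.

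### 3.1 Gadgets

Let $r\ge2$, let $D$ be even, and put $K=D^{10}$ and $P=D^{11}$. A *gadget* is a hypergraph with parts $V_0,V_1,\dots,V_r$ of size $P$ such that:

- every edge has exactly one vertex in each part;
- every degree is within $D^{2/3}$ of $D$;
- two vertices lie in at most $D^{1/10}$ common edges;
- at most $P/\sqrt D$ elements of $V_0$ are declared *bad*, and the rest of $V_0$ is *good*.

We call the elements of $V_0$ *anchors*, the parts $V_1,\dots,V_r$ *classes*, and their elements *slots*. A *bundle* is an edge with a good anchor.

Our gadgets come from lines in $\mathbb R^3$. The slots are the triples $(s,z,\alpha)\in[r]\times[D]\times[K]$, where $s$ is the class. Such a slot stands for the horizontal line $y-sx=\alpha$ at height $z$, which has direction $(1,s,0)$. An anchor is a line

$$\{(x_0+x_1z,\ y_0+y_1z,\ z):z\in\mathbb R\}$$

with integer coefficients. Its point $(x,y,z)$ at each height $z\in[D]$ defines one edge, consisting of the anchor and the $r$ slots $(s,z,\alpha)$ with $\alpha\equiv y-sx\pmod K$.

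The anchor is *exact* if $y-sx\in[K]$ at all these points, for all $s\in[r]$. In that case the $r$ slot lines of each of its edges pass through the defining point.

**Lemma 2.** *There is $C_0$ such that the following hold for $D\ge2^{C_0r}$.*

*(a) The anchors with $x_0\in[D]$, $y_0\in[K]$ and $x_1=y_1=0$ form a gadget whose good anchors are exact.*

*(b) In time $2^{O(P\log P)}$ one can find a gadget whose good anchors are exact and pairwise skew.*

We call these the *vertical gadget* and the *skew gadget*.

### 3.2 Splitting a vertex cover into bundles

Fix $\varepsilon\in(0,1/2)$ and put $b=\lceil(1-\varepsilon)P/2\rceil$. In the next two lemmas $D\ge2^{C_1r}$, where $C_1=C_1(\varepsilon)\ge C_0$ is a sufficiently large integer.

**Lemma 3.** *In any gadget, choose independent uniformly random subsets $X_s\subset V_s$ of size $P/2$, for $s=0,\dots,r$. With probability at least $3/4$, their union contains $b$ disjoint bundles.*

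The proof uses the nibble of Rödl (1985), with vertex wasting as in Alon et al. (1997). See Alon et al. (2003) for related results with growing edge size. We include a proof because we need $r=\Theta(\log D)$.

A *layout* of a graph $G'$ places its vertices on distinct slots of $B$ copies of a gadget, using at most $P/2$ slots of each class. It also partitions the copies into *units* of one or two copies. A *relabelling* permutes the slots within each class, identically in the two copies of a unit. Let $H$ be the binary entropy function.

**Lemma 4.** *From a layout of $G'$ and an integer $\tau$, one can compute a list of at most $2^{3H(\varepsilon)rPB}$ pairs $(F,\mathcal A)$, in time $2^{3H(\varepsilon)rPB+O(rP\log P)}B^{O(1)}$.*

*Here $F$ is a graph with loops on the slots, whose other edges all belong to one relabelling of $G'$. The set $\mathcal A$ consists of good anchors of the copies, and never contains the same anchor in both copies of a unit. Moreover:*

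*(i) If $\mathrm{vc}(G')\le\tau$, then for some pair one can choose one bundle through each anchor of $\mathcal A$ so that the slots of these bundles cover $F$.*

*(ii) If $\mathrm{vc}(G')>\tau$, then $\mathrm{vc}(F)>r|\mathcal A|$ for every pair.*

### 3.3 Realizing the bundles by hyperplanes

A family of subspaces *realizes* $(F,\mathcal A)$ *with $k'$ vectors* if both of the following hold:

- whenever bundles as in (i) exist, $k'$ vectors hit the family;
- whenever $k'$ vectors hit the family, $\mathrm{vc}(F)\le r|\mathcal A|$.

Let $G$ have $N$ vertices and maximum degree 3. In high dimension, one vector can select $t$ bundles, as the roots of a polynomial.

**Lemma 5.** *Let $1\le t\le N/(rP)$. Then $G$ has a layout on vertical gadgets, with $rPB\le6N$, for which every pair of Lemma 4 is realized in $\mathbb R^{9(t+1)}$ with $k'\le6N/(tr)$ vectors.*

For $n=3$, an edge is represented by a plane containing the lines of its endpoints. These lines must be coplanar, which we arrange by subdividing the graph.

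**Lemma 6.** *Let $r^2P\le N$, and let $G'$ be obtained by subdividing every edge of $G$ twice. Then $G'$ has a layout on skew gadgets, with $rPB=O(N)$, for which every pair of Lemma 4 is realized in $\mathbb R^4$ with $k'=O(N/r)$ vectors. The implied constants are absolute.*

In both lemmas, the layout and the subspaces are computable in polynomial time once the gadget is given. Together they encode a graph on $N$ vertices with $k=O(N/(n\log k))$ hyperplanes, which yields Theorem 1.

## 4 The cost of global optimality

The number of nodes in Proposition 1 does not depend on $m$. For the optimal value, the product $nk$ must appear in the exponent of $m$.

**Theorem 2.** *Under ETH there is $c>0$ with the following property. For every fixed $n\ge6$ and $k\ge3$ with $nk$ sufficiently large, no algorithm decides whether $\mathrm{OPT}\le\beta$, for a given rational $\beta$, in time $O(|I|^{cnk})$. This holds even when all numbers have $O_{n,k}(\log m)$ bits.*

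In the reduction, each hyperplane selects $\Theta(n)$ vertices of an independent set. We express independence by maximum coverage, as in Guo et al. (2007). One further hyperplane charges a uniform price for uncovered points, in the manner of the fixed lines of Bentert et al. (2026).

## 5 Concluding remarks

Under ETH, a nonzero lower bound for $k$-HC$_2$ costs $k^{\Theta(nk)}$ and global optimality costs $m^{\Theta(nk)}$. These are worst-case statements, and they are compatible with the large speedups that strengthened formulations achieve in practice.

Theorem 1 leaves the case $n=2$ open. Our proof needs one constraint that contains two lines of the parameter space, which is impossible in the plane. We do not know whether covering points by $k$ lines has a $2^{O(k)}|I|^{O(1)}$ algorithm.

## A Proofs of the results

### Proof of Lemma 1

Regard the subspaces as lying in $\mathbb R^{n+1}$. Add $k-k'$ distinct one-dimensional subspaces contained in none of them. Integer vectors $(1,\theta,\dots,\theta^n)$ provide these, since a proper subspace contains at most $n$ such vectors. Each new subspace needs its own vector, and that vector hits nothing else. So we may assume $k'=k$.

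For each subspace $L$, take a basis $e_0,\dots,e_d$ of $L^\perp$ and form the nonzero vectors

$$e(\theta)=\sum_{h=0}^d\theta^he_h,\qquad\theta=1,\dots,kd+1.\tag{1}$$

A vector in $L$ is orthogonal to all of them. A vector outside $L$ is orthogonal to at most $d$ of them. Hence $k$ vectors hit $L$ if and only if each $e(\theta)$ is orthogonal to one of the $k$ vectors.

Let $m$ be the total number of vectors formed. For some $\theta\in[nm+1]$, none of them is orthogonal to $(1,\theta,\dots,\theta^n)$. After a rational change of coordinates and rescaling, they therefore have the form $(a_i,-1)$. In the dual coordinates, a nonzero vector $(w,\gamma)$ is orthogonal to $(a_i,-1)$ exactly when $w\ne0$ and $a_i^\top w=\gamma$. The points $a_i$ form the instance. $\square$

### Proof of Proposition 1

Fix all the $u_{jh}$, which gives $n^k$ nodes. At a later node, let $A_j$ be the affine hull of the points assigned to hyperplane $j$, with $\dim\emptyset=-1$.

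If no $A_j$ equals $\mathbb R^n$, then some point lies outside $\bigcup_jA_j$, because $\mathrm{OPT}>0$. Branch on its $k$ assignments. Each one raises $\sum_j(1+\dim A_j)$ by one. After at most $nk+1$ such steps, some $A_j$ equals $\mathbb R^n$.

At that node, the squared residuals of the points assigned to $j$ have a positive sum whenever $w_j\ne0$. The relaxation confines $(w_j,\gamma_j)$ to a compact set on which $w_j\neq0$. So it is infeasible or has a positive value. $\square$

### Proof of Lemma 2

In both constructions the defining points satisfy $0<x\le2D^9<K/r$. Hence two slots of an edge determine $z$, $x$, and $y$ modulo $K$. An anchor and a slot share at most one edge.

(a) All degrees equal $D$, and two vertices share at most one edge. Declare bad the $rD^2$ anchors with $y_0\le rD$. The others are exact.

(b) Put $R=D^8$. Choose $P$ anchors at random, with $y_0\in[K]$ and $x_0,x_1,y_1\in[R]$ all uniform and independent.

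Anchors have degree $D$. The degree of a slot is binomial with mean $P/K=D$, so it violates the degree condition with probability at most $2\exp(-D^{1/3}/3)$. The number of edges through two given slots is binomial with mean at most $P/(RK)\le1$, so it reaches $h$ with probability at most $1/h!$. By a union bound, the degree and codegree conditions hold with probability $1-o(1)$.

Write $\Delta$ for differences between the coefficients of two anchors. They are coplanar if and only if

$$\Delta x_0\,\Delta y_1=\Delta y_0\,\Delta x_1 .$$

Both sides vanish with probability at most $4/R^2$. A nonzero right-hand side has absolute value at most $D^{18}$, and so has $D^{o(1)}$ factorizations by the divisor bound. Each factorization equals $(\Delta x_0,\Delta y_1)$ with probability at most $R^{-2}$. Thus two anchors are coplanar with probability at most $D^{-15}$.

An anchor is exact if $2rD^9<y_0\le K-D^9$. Declare it bad if it is not exact or is coplanar with another anchor. This has probability at most $(2r+1)/D+D^{-4}$. By Markov's inequality, at most $P/\sqrt D$ anchors are bad with probability $1-o(1)$. So a suitable choice exists, and exhaustive search finds it. $\square$

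### Proof of Lemma 3

Put $\rho=r+1$ and $\xi=\varepsilon/20$, and let

$$q=e^{-\xi/\rho},\qquad p_i=q^i/2,\qquad T=\lceil(\rho/\xi)\ln(1/\xi)\rceil .$$

Then $q^T\le\xi$, and $p_i\ge\xi/4$ for $i\le T$. If $C_1$ is large,

$$2(T+2)D^{2/3}\le\xi D(\xi/4)^r.\tag{2}$$

*The process.* Initially each vertex is alive independently with probability $1/2$. We run $T$ rounds on the hypergraph induced by the alive vertices. We stop early if, after $i$ rounds, the following fails for some alive vertex $v$:

$$|\deg v-Dp_i^r|\le(i+2)D^{2/3}.\tag{3}$$

By Fact 2 with $\ell=D^{1/10}$, a given vertex violates (3) for $i=0$ with probability at most $\exp(-D^{1/5})$.

Suppose (3) holds after $i<T$ rounds, and put $\Delta=Dp_i^r+(i+2)D^{2/3}$. By (2), all degrees lie in $[(1-\xi)\Delta,\Delta]$. Independently, *pick* each edge with probability $\pi=1-q^{1/\Delta}$, and *discard* each vertex $v$ with probability $1-q^{1-\deg v/\Delta}$. A vertex stays alive if it is not discarded and lies in no picked edge. This has probability exactly $q$. Add to the matching every picked edge that meets no other picked edge.

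*The degrees.* Fix $v$. For an edge $e\ni v$, let $I_e$ indicate that no vertex of $e\setminus\{v\}$ is discarded and that no edge meeting $e$ but avoiding $v$ is picked. If $v$ survives, its new degree is $\sum_eI_e$.

The number of edges meeting $e$ but avoiding $v$ is $\sum_{u\in e\setminus\{v\}}\deg u-\theta_e$, where $0\le\theta_e\le\rho^2D^{1/10}$ by the codegree condition. Therefore $\mathbb EI_e=q^{r-\theta_e/\Delta}$, and

$$\Big|\mathbb E\sum_eI_e-q^r\deg v\Big|\le\Delta\big(e^{\xi\rho D^{1/10}/\Delta}-1\big)\le\rho D^{1/10}.$$

Each random choice affects at most $\rho D^{1/10}$ of the at most $2D$ indicators. By Fact 2, their sum is within $D^{2/3}/2$ of its mean, except with probability $\exp(-D^{1/5})$. This gives (3) for $i+1$. So the process stops early with probability at most $(T+1)\rho P\exp(-D^{1/5})\le\xi/2$.

*The matching.* Let $n_i$ be the number of alive anchors after $i$ rounds, kept constant after an early stop. If the next round is run, it has at least $n_i(1-\xi)\Delta$ edges. Each is added with probability at least $\pi(1-\pi)^{\rho\Delta}=\pi e^{-\xi}$. Since $\Delta\pi\ge1-q$, the conditional expected gain is at least $(1-2\xi)(1-q)n_i$. This is $1-2\xi$ times the conditional expectation of $n_i-n_{i+1}$.

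We have $\mathbb En_0=P/2$ and $\mathbb En_T\le q^TP/2+\xi P/2\le\xi P$. Summing over the rounds, the matching has expected size at least $(1-4\xi)P/2$.

*Conclusion.* Adjust each initial alive set to size $P/2$ by adding or removing uniformly random elements. The resulting sets have the distribution in the statement. The adjustment destroys at most $\rho\sqrt P$ matching edges in expectation, and dropping bad anchors destroys at most $P/\sqrt D$.

Hence the maximum number of disjoint bundles has expectation at least $(1-5\xi)P/2$. It never exceeds $P/2$. By Markov's inequality, it falls below $(1-\varepsilon)P/2$ with probability at most $5\xi/\varepsilon=1/4$. $\square$

### Proof of Lemma 4

Call a tuple $X=(X_0,\dots,X_r)$ of half-size subsets *splittable* if its union contains $b$ disjoint bundles. Let $\sigma=(\sigma_0,\dots,\sigma_r)$ consist of independent random permutations of the parts. By Lemma 3, for any two tuples $X,X'$, both $\sigma X$ and $\sigma X'$ are splittable with probability at least $1/2$.

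There are at most $4^{(r+1)P}$ pairs $(X,X')$. Repeatedly choose a $\sigma$ that serves at least half of the remaining pairs. This gives a list $\Sigma$ of at most $2(r+1)P+1$ elements that serves all pairs. Exhaustive search computes it in time $2^{O(rP\log P)}$.

Fix a partition of $V_0$ into halves $Y,Y'$. Produce one pair $(F,\mathcal A)$ for every way of making the following choices.

1. For each class $C$ of each copy, choose $\tau_C\in\{0,\dots,P/2\}$, with $\sum_C\tau_C\le\tau$. Put loops on the first $P/2-\tau_C$ unused slots of $C$.
2. For each unit, choose $\sigma\in\Sigma$ and relabel by $\sigma_1,\dots,\sigma_r$. Allot the anchors $\sigma_0Y$ to its first copy, and $\sigma_0Y'$ to its second copy if there is one.
3. In each copy, put $b$ good allotted anchors into $\mathcal A$. In each class, choose $P/2-b$ slots and delete all edges and loops at them.

Step 3 amounts to choosing $(r+1)B$ subsets of size at most $\varepsilon P$ from sets of size at most $P$. It has at most $2^{2H(\varepsilon)rPB}$ outcomes. Steps 1 and 2 have at most $P^{rB}|\Sigma|^B\le2^{H(\varepsilon)rPB}$ outcomes when $C_1$ is large.

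(i) Take a cover of $G'$ of size at most $\tau$, and let $\tau_C$ count its vertices in $C$. Together with the looped slots, it contains exactly half of every class. For each unit, some $\sigma\in\Sigma$ makes these halves, with the allotted anchors, splittable in each of its copies. In Step 3, choose the anchors of the resulting bundles, and the slots of the cover that the bundles miss.

(ii) After Step 1, the minimum cover has size $\mathrm{vc}(G')+\sum_C(P/2-\tau_C)>rPB/2$. Step 3 lowers this by at most $rB(P/2-b)$. Hence $\mathrm{vc}(F)>rbB=r|\mathcal A|$. $\square$

### Proof of Lemma 5

*Layout.* Colour $G$ properly with four colours. A *group* consists of $t$ copies of the vertical gadget, each its own unit, and holds up to $trP/2$ vertices of one colour. At most $2N/(trP)+4\le6N/(trP)$ groups are needed. Every edge of $G$ joins two different groups.

*Subspaces.* Let $\mathcal P_d$ be the space of real univariate polynomials of degree at most $d$. We work in $\mathbb R^3\otimes\mathbb R^3\otimes\mathcal P_t$. Give group $g$ the vector $v_g=(1,g,g^2)$. Any three of these vectors are linearly independent.

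For the slot $p=(s,z,\alpha)$ in copy $h\in[t]$ of group $g$, put

$$L_p=v_g\otimes\{(\nu,x,y):y-sx=\alpha\nu\}\otimes\{f\in\mathcal P_t:f(hD+z)=0\}.$$

The family contains $L_p$ for each loop at $p$, and $L_p+L_{p'}$ for each other edge $pp'$ of $F$. For each group $g$ and each $(x,y)\in[D]\times[K]$, it also contains

$$W_{g,x,y}=v_g\otimes(1,x,y)\otimes\mathcal P_{d(g,x,y)}.$$

Here $d(g,x,y)$ is the number of copies of group $g$ in which the anchor $(x,y)$ belongs to $\mathcal A$. Let $k'\le6N/(tr)$ be the number of subspaces $W_{g,x,y}$.

*Correctness.* Suppose bundles as in Lemma 4(i) exist. In $W_{g,x,y}$ choose a polynomial with one root $hD+z$ for each chosen bundle through $(x,y)$, where $h$ is its copy and $z$ its height. Good anchors are exact, so this vector lies in $L_p$ for every slot $p$ of those bundles. These $k'$ vectors hit the family.

Conversely, suppose $k'$ vectors hit the family. The subspaces $W_{g,x,y}$ meet pairwise only in $0$, so each contains exactly one of the vectors, of the form $v_g\otimes(1,x,y)\otimes f$. Since any three $v_g$ are independent, this vector lies in $L_p+L_{p'}$ only if it lies in $L_p$ or in $L_{p'}$.

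It lies in $L_p$ only if $p$ is in group $g$, $\alpha=y-sx$, and $f(hD+z)=0$. Each root of $f$ accounts for at most $r$ such slots. Therefore $\mathrm{vc}(F)\le r\sum d(g,x,y)=r|\mathcal A|$. $\square$

### Proof of Lemma 6

*Labels.* Take a proper colouring $\chi:V(G)\to[4]$. Assign labels $c(u)\in[r]$ one vertex at a time, avoiding two kinds of label:

- labels already used at least $4N/r$ times;
- labels that, with the label of a labelled neighbour, form an unordered pair already carried by at least $100N/r^2$ edges.

There are at most $r/4$ labels of the first kind. Each label is used at most $5N/r$ times, so it touches at most $15N/r$ edges. Each of the at most three neighbours thus excludes at most $0.15r$ labels, and a label is always available. In the end, every pair of labels is carried by $O(N/r^2)$ edges.

*Layout.* Every unit has two copies and a *type* $(\chi,\chi',j)$ with $\chi\ne\chi'$. Place each vertex $u$ of $G$ in class $c(u)$ of the first copy of a unit of type $(\chi(u),\chi(u)+1,0)$.

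Subdivision vertices go in separate units. For a subdivided edge $u,p,p',v$, use a unit of type $(\chi(u),\chi(v),c(v)-c(u))$. Place $p$ in class $c(u)$ of its first copy, and $p'$ on the same slot of its second copy.

The original vertices need $O(N/(rP))$ units. The subdivision vertices use $O(r)$ types, each needing $O(N/(r^2P))$ units. Hence $rPB=O(N)$, and $k':=|\mathcal A|=O(N/r)$.

*Placement in $\mathbb R^3$.* Each unit has its own parameters $g,\zeta\in\mathbb R^3$ and $\mu\in\mathbb R$. For a unit of type $(\chi,\chi',j)$, put $o=(0,j,\chi'-\chi)$. Place its two copies by the affine maps

$$\Phi(x,y,z)=g+x(1,0,\chi)+y(0,1,0)+z\zeta,\qquad\Psi=\Phi+(\Phi_1+\mu)\,o,$$

where $\Phi_1$ is the first coordinate of $\Phi$. Thus $\Psi$ is $\Phi$ followed by an invertible shear. Every translation of the whole unit can be obtained by changing $g$ and $\mu$.

Class $s$ has direction $(1,s,\chi)$ in the first copy and $(1,s+j,\chi')$ in the second. The two lines of the same slot span a plane parallel to $o$, which we call the *link plane* of the slot.

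Every edge of $F$ between different units joins two parallel lines, by the choice of types. We call their span a *wire plane*. Every other non-loop edge corresponds to a link plane. Below, "plane" means a wire plane or the link plane of any slot, and "anchor" means a placed anchor of $\mathcal A$.

*Generic parameters.* Consider the following conditions:

- a map $\Phi$ is singular;
- two lines coincide, or are coplanar;
- a line is parallel to a plane, or lies in it;
- two planes meet an anchor at the same point.

There are polynomially many such conditions. Each is the vanishing of a bounded number of polynomials, of bounded degree, in the parameters of at most five units. Fix the parameters one at a time to polynomially bounded integers, keeping every nonzero polynomial nonzero. A condition then holds only if it holds identically. We derive four properties.

**(G1)** *No anchor is parallel to a plane.* The direction of an anchor varies freely with $\zeta$. The directions of a link plane are constant. A wire plane contains one constant direction, and its other direction varies freely when a unit is translated.

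**(G2)** *The anchors are pairwise skew, and an anchor meets no slot line of another copy.* For different units, vary $\zeta$ and translate one unit. Within a copy, use Lemma 2.

Within a unit, changing $\mu$ moves one copy along $o$. It therefore suffices that the directions of the two lines, together with $o$, are independent. For an anchor and a slot line this is (G1).

Two anchors in different copies come from different good anchors of the gadget, which are not parallel. Modulo $o$, their directions are $\zeta+e$ and $\zeta+e'$, where $e\ne e'$ are constant vectors in the span of $(1,0,\chi)$ and $(0,1,0)$. This span does not contain $o$. So $\det(\zeta+e,\,e'-e,\,o)$ is a nonzero polynomial.

**(G3)** *A plane contains no slot line besides the two that span it.* If the third line is in an uninvolved unit, translate that unit. If it shares a unit with one line of a wire plane, translate the other unit, which turns the plane.

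It remains to show that the link planes of one unit are distinct. None is parallel to $(0,1,0)$, since $\chi\ne\chi'$. This separates different classes, and also slots of the same class and height. Slots of the same class at different heights are separated by varying $\zeta$. In particular, the link planes of one class are parallel and disjoint.

**(G4)** *Let $x$ be a point of an anchor $A$ in unit $U$. Suppose that two distinct planes $E,E'$ contain $x$, and that $E'$ is not a link plane of $U$. Then one of the lines spanning $E'$ contains $x$ and belongs to the copy of $A$.*

One spanning line of $E'$ lies in a unit $U'\ne U$. The planes are distinct and intersect, so some vector is parallel to $E$ but not to $E'$. Translate $U'$ slightly along it. Neither $A$ nor $E$ changes, so their intersection is still $x$. The coincidence holds identically, so the new $E'$ also contains $x$.

If $E'$ were a link plane of $U'$, it would have moved to a disjoint plane. Hence it is a wire plane, and it has turned about its other spanning line. Its old and new positions meet only in that line, which therefore contains $x$. By (G2), the line belongs to the copy of $A$.

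*The family.* Take the anchors, the lines of the looped slots, and the planes of the other edges of $F$. Replace each flat $A$ by the linear span of $A\times\{1\}$ in $\mathbb R^4$. If bundles as in Lemma 4(i) exist, their $k'$ defining points hit the family.

Conversely, suppose $k'$ vectors hit it. By (G2), each anchor subspace contains exactly one of them. By (G1), a vector representing the point at infinity of an anchor hits no edge or loop.

Consider a vector representing a point $x$ of an anchor $A$. Let $S$ be the set of slots in the copy of $A$ whose link planes contain $x$. By (G3), $|S|\le r$. If $S\neq\emptyset$, then (G2) and (G4) show that $S$ covers every edge and loop hit by $x$. If $S=\emptyset$, the same properties show that $x$ hits no loop and at most one edge. In either case at most $r$ slots cover everything that $x$ hits. Hence $\mathrm{vc}(F)\le r|\mathcal A|$. $\square$

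### Proof of Theorem 1

Let $\lambda$ be as in Fact 1. In Lemmas 5 and 6, $rPB$ is at most an absolute constant times $N$. Choose $\varepsilon$ so that $3H(\varepsilon)rPB\le\lambda N/4$. This fixes $C_1$. Let $C$ be large in terms of $C_1$.

Consider a vertex cover instance $(G,\tau)$ of maximum degree 3, with $N$ large. Take any integers

$$n\ge3,\qquad k\ge C,\qquad nk\log k\ge CN.\tag{4}$$

We reduce $(G,\tau)$ to instances with these $n$ and $k$. If $k>N$, then (4) also holds with $N$ in place of $k$, and Lemma 1 allows $k$ to be increased afterwards. So assume $k\le N$.

Put $r=\lfloor\log k/(44C_1)\rfloor\ge2$ and $D=2^{C_1r}$. Then $P\le k^{1/4}$, $r^2P\le N$, and $rP\log P=o(N)$.

If $n\le16$, apply Lemmas 4 and 6, with budget $\tau+|E(G)|$. This is valid because $\mathrm{vc}(G')=\mathrm{vc}(G)+|E(G)|$ (Poljak, 1974). By (4), $k'=O(C_1N/\log k)\le k$.

If $n\ge17$, apply Lemmas 4 and 5 with

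$$t=\min\{\lfloor(n+1)/9\rfloor-1,\ \lfloor N/(rP)\rfloor\}.$$

Then $9(t+1)\le n+1$. Also $k'=O(N/(nr)+P)\le k$, by (4).

In both cases Lemma 1 gives at most $2^{\lambda N/4}$ instances of $k$-HC$_2$ in $\mathbb R^n$, of size polynomial in $N$, $n$ and $k$. They are computed in time $2^{\lambda N/3}(nk)^{O(1)}$. By Lemma 4, one of them has $\mathrm{OPT}=0$ if and only if $\mathrm{vc}(G)\le\tau$.

If $n$ is fixed, choose the least $k$ satisfying (4). If $k\ge k_0:=C$ is fixed, choose the least $n$. In both cases $nk\log k\le2CN$ for large $N$. With $c=\lambda/(6C)$, an algorithm as in the statement would decide $(G,\tau)$ in time $2^{2\lambda N/3}N^{O(1)}$. This contradicts Fact 1. $\square$

### Proof of Corollary 1

Suppose an SBB method exceeds the node bound on only finitely many instances with $\mathrm{OPT}>0$. Store those instances. On any other input, run the method for $k^{cnk}$ nodes and answer $\mathrm{OPT}=0$ unless it has produced a nonzero bound. This contradicts Theorem 1.

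A multiplicative approximation algorithm returns a solution of cost zero exactly when $\mathrm{OPT}=0$. So Theorem 1 applies to it as well. $\square$

### Proof of Theorem 2

Put $t=\lfloor n/3\rfloor-1$, $h=\lfloor(k-1)/2\rfloor$ and $\kappa=th\ge nk/32$. We reduce from deciding whether a graph $G$ on $[N]$, with $N>t$, has an independent set of size $\kappa$. Implied constant factors may depend on $n$ and $k$.

*Step 1: weighted subspaces.* Embed $\mathbb R^3\otimes\mathcal P_t$ in $\mathbb R^n$. With $v_j=(1,j,j^2)$, define for $j\in[k-1]$ and $u\in[N]$

$$W_j=v_j\otimes\mathcal P_t,\qquad L_{j,u}=v_j\otimes\{f\in\mathcal P_t:f(u)=0\}.$$

Call the indices $2i-1$ and $2i$ *twins*. For $j<j'\le2h$, give $L_{j,u}+L_{j',u'}$ the weight

$$\begin{cases}\mathbf 1[u\ne u']+\mathbf 1[uu'\in E(G)]&\text{if }j,j'\text{ are twins},\\ \mathbf 1[u=u']+\mathbf 1[uu'\in E(G)]&\text{otherwise.}\end{cases}$$

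Let $\Gamma$ be one more than the sum of all these weights. For $j\le2h$, give $L_{j,u}$ the weight that makes the total weight involving $(j,u)$ equal to $\Gamma$.

Choose one nonzero vector $v_j\otimes f_j$ in each $W_j$. Let $S_j$ be the set of roots of $f_j$ in $[N]$; this can be any set of size at most $t$. Since any three $v_j$ are independent, the weight that is hit equals $\Gamma\sum_{j\le2h}|S_j|$ minus the weight of the pairs with $u\in S_j$ and $u'\in S_{j'}$.

By the choice of $\Gamma$, a maximizer has $|S_j|=t$ for all $j\le2h$. Each pair of twins then subtracts at least $t^2-t$. So the weight hit is at most $2ht\Gamma-h(t^2-t)$. Equality holds exactly when twins choose the same set, different twin pairs choose disjoint sets, and the union is independent.

Let $\omega$ be the total weight minus this upper bound. The least weight missed is $\omega$ if $G$ has an independent set of size $\kappa$, and at least $\omega+1$ otherwise.

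*Step 2: points in $\mathbb R^{n-1}$.* Let $M$ be $2kn$ times the number of weighted subspaces. For a subspace of weight $\omega'$, take the vectors $e(\theta)$ of (1) with $\theta\in[M\omega']$. Take also a basis of each $W_j^\perp$. Normalize all these vectors to the form $(a,-1)$, as in Lemma 1.

Call the points from the weighted subspaces *soft*. Let $A_j$ be the affine hull of the points from $W_j^\perp$. The hyperplanes containing $A_j$ correspond to the nonzero vectors of $W_j$.

A vector outside a weighted subspace covers fewer than $n$ of its points. So a choice of vectors that misses weight $\omega'$ leaves between $M\omega'-M/2$ and $M\omega'$ soft points uncovered.

*Step 3: the instance in $\mathbb R^n$.* Consider the $k$ flats $\hat A_0=\mathbb R^{n-1}\times\{0\}$ and $\hat A_j=A_j\times\mathbb R$. No hyperplane contains two of them, since the $W_j$ meet pairwise only in $0$ and $\hat A_0$ contains no vertical line.

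On each flat, of dimension $d$ say, place $kd+1$ points of a moment curve, so that any $d+1$ of them span the flat. For each soft point $a$, add the two points $(a,\pm\eta)$, whose *base point* is $(a,0)$. Every other point is its own base point. There are $m=O(N^5)$ points, and the base points have $O(\log m)$ bits.

There is a computable $\delta>0$ with $O(\log m)$ bits and the following property. Suppose a set of base points lies within distance $\delta$ of a hyperplane with unit normal $w$. Then the set lies in some hyperplane. If its affine hull is $\hat A_0$, then also $w_n^2\ge1-1/(4m)$.

Indeed, the differences of these points have inner product at most $2\delta$ with $w$, in absolute value. Cramer's rule bounds the inverse of any nonsingular square matrix of such differences by $2^{O(\log m)}$. Apply this to $w$ for the first claim, and to $(w_1,\dots,w_{n-1})$ for the second.

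Set $\eta=\delta/(2m)$ and $\beta=2\eta^2M\omega$. Note that $\beta\le m\eta^2$.

*Step 4: correctness.* If the independent set exists, take $\hat A_0$ and the $k-1$ vertical hyperplanes given by Step 1. Their cost is at most $\beta$.

Conversely, take a solution of cost at most $\beta$ and assign each point to a closest hyperplane. Every base point is within distance $\eta\sqrt m+\eta\le\delta$ of the assigned hyperplane. So the base points of each cluster lie in a common hyperplane.

By the pigeonhole principle, each flat $\hat A_j$ is spanned by points of a single cluster. These $k$ clusters are distinct, and we number them accordingly. The hyperplanes containing the base points of clusters $1,\dots,k-1$ define one vector in each $W_j$.

Suppose there is no independent set of size $\kappa$. These vectors then leave at least $M(\omega+\frac12)$ soft points uncovered. Both copies of each such point belong to cluster $0$. Together they cost at least $2\eta^2w_n^2$, where $w$ is the unit normal of that cluster's hyperplane in the solution. Since $\omega+\frac12\le m$, the total cost is at least

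$$2\eta^2M\Big(\omega+\frac12\Big)\Big(1-\frac1{4m}\Big)>\beta,$$

a contradiction.

*Step 5: running time.* The reduction runs in polynomial time with an absolute exponent, and $|I|=O(N^6)$. We finish with the usual splitting argument (cf. Chen et al., 2006).

Take an instance of Fact 1 with $N_0$ vertices, and split the vertices into $\kappa$ nearly equal parts. Guess how an independent set of size $N_0-\tau$ is distributed among the parts. There are at most $(N_0+1)^\kappa$ guesses.

For each guess, create a vertex for every independent subset of a part that has the guessed size. Join two subsets if they come from the same part or if an edge runs between them. This graph has $N=O(2^{N_0/\kappa})$ vertices. It has an independent set of size $\kappa$ exactly when the guess can be realized. Graphs with $N\le t$ are solved directly.

An $O(|I|^{cnk})$ algorithm would therefore solve the instance in time

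$$N_0^{O(\kappa)}\,2^{(6cnk+O(1))N_0/\kappa}\le N_0^{O(\kappa)}\,2^{(192c+O(1/\kappa))N_0},$$

where the constants in the exponents are absolute. For $c=\lambda/400$ and $nk$ sufficiently large, this contradicts Fact 1. $\square$
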